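# Subdifferentials of superpositions of indefinite integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functions $G(x)=\int_T\int_0^{h_t(x)}f_t(s)\,ds\,d\mu(t)$ of $n\ge2$ variables, where $f$ is bounded and measurable and the $h_t$ are $C^1$ functions with pairwise linearly independent gradients. We prove a lower estimate for the limiting subdifferential $\partial G(x)$ at almost every $x$, with no regularity assumption on $f$. For discrete $\mu$, it shows that Clarke's Leibniz rule is an equality almost everywhere and that the Aumann integral of $\partial G$ can be computed term by term. For $k$ terms whose gradients have rank at least $k-1$, we compute $\partial G(x)$ itself almost everywhere. Two constructions show the limits of these results. The exceptional set can have full Hausdorff dimension. For every nonzero finite atomless measure on the set of linear directions, $G$ can vanish on a ball although the subdifferential of every term is a nondegenerate segment throughout that ball.

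*Keywords:* Indefinite integral; Limiting subdifferential; Leibniz rule; Ridge function; Aumann integral

## 1. Introduction

Rules of subdifferential calculus usually give only upper estimates. For an integral functional

$$G(x)=\int_T g_t(x)\,d\mu(t) \tag{1.1}$$

with Lipschitz integrands, Clarke [6, Section 2.7] proved that

$$\partial_CG(x)\subset\int_T\partial_Cg_t(x)\,d\mu(t), \tag{1.2}$$

with equality when the $g_t$ are regular at $x$. Upper estimates for the limiting subdifferential $\partial G(x)$ can be found in [7,14].

Chieu [5] obtained an exact result in a case where regularity may fail everywhere. Using a theorem of Borwein and Fitzpatrick [2], he computed the limiting subdifferential of the indefinite integral of any bounded measurable function. He also described the Aumann integral of the limiting subdifferential mapping of a Lipschitz function. We ask how far these results extend from one indefinite integral to a superposition (1.1) of the functions

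$$g_t(x)=\int_0^{h_t(x)}f_t(s)\,ds,\qquad x\in U\subset\mathbb R^n. \tag{1.3}$$

If the gradients $\nabla h_t(x)$ form a linearly independent family, a change of variables separates the terms. If two of the functions $h_t$ coincide, the corresponding terms may cancel. We assume only that the gradients are *pairwise* independent, which allows infinitely many terms even in the plane.

We first show that, at almost every point, the atoms of $\mu$ contribute their whole subdifferentials to $\partial_CG$. Thus (1.2) is an equality almost everywhere whenever $\mu$ is discrete. For $k$ terms whose gradients have rank at least $k-1$, in particular for any three terms, we also prove that

$$\partial(g_1+\dots+g_k)(x)=\partial g_1(x)+\dots+\partial g_k(x)\quad\text{for a.e. }x. \tag{1.4}$$

For smaller rank we obtain only part of (1.4), and the full equality remains open. We apply these results to integrals of bounded measurable densities over moving polyhedra, and show that the exceptional set can have full dimension.

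We then turn to Aumann integrals. For linear functions $h_\theta(x)=\langle\theta,x\rangle$, we characterize the finite measures on the unit sphere for which termwise integration is valid for all bounded integrands. They are the discrete measures without antipodal atoms.

Other exact rules without regularity use additional structure. For the essentially smooth functions of Borwein and Moors [3], a finite sum rule holds almost everywhere because the subdifferentials are singletons almost everywhere. The results of [9] and [12] use factorized parametrizations and free bias parameters, respectively. In our setting every subdifferential may be a nondegenerate segment at every point, and there may be many more terms than variables.

The closest antecedents of our method are outside nonsmooth analysis. Buhmann and Pinkus [4] and Konyagin and Kuleshov [11] showed that, under mild assumptions, smoothness or continuity of a finite sum of ridge functions passes to its terms. Theorem 3.1 is a pointwise counterpart for sums that need not be smooth anywhere. Lemmas 3.1 and 3.2 are versions of the Steinhaus-type arguments used for functional equations by Járai [10].

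Section 2 collects the known results that we use. Section 3 contains the pointwise formulae. Section 4 treats Aumann integrals and atomless measures.

## 2. Preliminaries

We write $m$ for Lebesgue measure and $\mathcal H^{n-1}$ for Hausdorff measure. The *essential closure* $A^*$ of a Borel set $A\subset\mathbb R$ consists of the points whose neighborhoods all meet $A$ in positive measure. It is closed and contains almost every point of $A$.

**Definition 2.1.** (See [13].) Let $\varphi$ be Lipschitz near $x\in\mathbb R^n$. The *Fréchet subdifferential* $\hat\partial\varphi(x)$ consists of the vectors $p$ such that
$$\varphi(y)\ge\varphi(x)+\langle p,y-x\rangle-o(\|y-x\|).$$
The *limiting subdifferential* $\partial\varphi(x)$ consists of the limits of vectors $p_\nu\in\hat\partial\varphi(x_\nu)$ with $x_\nu\to x$. Its convex hull is the *Clarke subdifferential* $\partial_C\varphi(x)$, whose support function is denoted by $\varphi^0(x;\cdot)$.

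The mappings $\partial\varphi$ and $\partial_C\varphi$ are locally bounded and have closed graphs.

**Theorem 2.1.** (See [13,15].) *Let $\varphi,\psi$ be Lipschitz near $x$.*

(i) *One has $\hat\partial\varphi(x)+\hat\partial\psi(x)\subset\hat\partial(\varphi+\psi)(x)$ and $\partial(\varphi+\psi)(x)\subset\partial\varphi(x)+\partial\psi(x)$.*

(ii) *If $F:\mathbb R\to\mathbb R$ is Lipschitz, $h$ is $C^1$ and $\nabla h(x)\ne0$, then $\hat\partial(F\circ h)(x)=\hat\partial F(h(x))\nabla h(x)$. The same holds for $\partial$ and $\partial_C$.*

(iii) *If $x$ minimizes $\varphi+\psi$ on a closed set $K$ and $\psi$ is Fréchet differentiable at $x$, then $-\nabla\psi(x)\in\partial\varphi(x)+N(x;K)$, where $N$ is the limiting normal cone.*

For $f\in L^\infty(\mathbb R)$, let $f^-(s)$ and $f^+(s)$ be the essential lower and upper limits of $f$ at $s$. Let $f^-_-(s)$ be the essential lower limit from the left, and $f^+_+(s)$ the essential upper limit from the right.

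**Theorem 2.2.** (See [5, Theorem 3.1 and Corollary 3.1].) *If $F(s)=\int_0^sf$, then*
$$\partial F(s)=[f^-(s),f^+_+(s)]\cup[f^-_-(s),f^+(s)],\qquad \partial_CF(s)=[f^-(s),f^+(s)].$$
*These sets coincide whenever $F$ is differentiable at $s$.*

**Definition 2.2.** (See [1].) The *Aumann integral* of a set-valued mapping is the set of integrals of its integrable selections.

**Theorem 2.3.** (See [6, Theorem 2.7.2].) *Suppose that $t\mapsto g_t(x)$ is integrable for each $x$ in an open set $U\subset\mathbb R^n$, and that $g_t$ is Lipschitz on $U$ with a constant integrable in $t$. Then (1.2) holds on $U$.*

**Theorem 2.4.** (See [5, Theorem 4.1].) *Let $\varphi$ be Lipschitz on an open set $U\subset\mathbb R^n$, and let $\Omega\subset U$ have finite measure. Then $\int_\Omega\partial\varphi(x)\,dx$ is the compact convex set with support function $v\mapsto\int_\Omega\varphi^0(x;v)\,dx$.*

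We also need the following form of Lyapunov's convexity theorem.

**Theorem 2.5.** (See [16, Theorem 5.5].) *Let $\mu$ be a finite atomless measure and let $q_1,\dots,q_r\in L^1(\mu)$. Every measurable set can be divided into two measurable parts over which each $q_j$ has equal integrals.*

## 3. Limiting subdifferential of a superposition of indefinite integrals

Let $U\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex. Let $(T,\mathcal A,\mu)$ be a $\sigma$-finite measure space in which singletons are measurable. Throughout this section we assume the following.

**(H1)** The function $(s,t)\mapsto f_t(s)$ is bounded and $\mathcal B(\mathbb R)\otimes\mathcal A$-measurable.

**(H2)** Each $h_t$ belongs to $C^1(U)$, each function $t\mapsto h_t(x)$ is measurable, and $|h_t|+\|\nabla h_t\|\le\kappa(t)$ on $U$ for some $\kappa\in L^1(\mu)$.

**(H3)** For every $x\in U$, the vectors $\nabla h_t(x)$, $t\in T$, are nonzero and pairwise linearly independent.

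Put $F_t(s)=\int_0^sf_t$ and $g_t=F_t\circ h_t$, and define $G$ by (1.1). Let $I$ be the countable set of points $i\in T$ with $\mu_i:=\mu(\{i\})>0$. We call $\mu$ *discrete* if $\mu(T\setminus I)=0$. Set

$$u(x)=\int_{T\setminus I}f_t(h_t(x))\nabla h_t(x)\,d\mu(t),\qquad L_i(x)=\big[f_i^-(h_i(x)),\,f_i^+(h_i(x))\big],$$

$$Z(x)=\Big\{\sum_{i\in I}\mu_ia_i\nabla h_i(x)\ \Big|\ a_i\in L_i(x)\Big\}.$$

Let $Z_1(x)$ be the subset of $Z(x)$ obtained by requiring all but at most one of the $a_i$ to be endpoints of their intervals. The mapping $u$ is bounded and Borel. The set $Z(x)$ is compact and is the closed convex hull of $Z_1(x)$.

**Theorem 3.1.** *Under (H1)–(H3), for almost every $x\in U$,*

$$u(x)+Z_1(x)\subset\partial G(x),\qquad u(x)+Z(x)\subset\partial_CG(x). \tag{3.1}$$

*If $\mu$ is discrete, then for almost every $x\in U$,*

$$\partial_CG(x)=Z(x)=\sum_{i\in I}\mu_i\,\partial g_i(x). \tag{3.2}$$

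The set where $f_i$ is close to one of its essential limits may have density zero at $h_i(x)$. We must find points near $x$ at which many such rare events occur together. We do this one index at a time, working on level sets.

Fix $i\in I$. By the inverse function theorem, each point of $U$ has arbitrarily small neighborhoods $\phi((a,b)\times V)$, where $V\subset\mathbb R^{n-1}$ is an open cube, $\phi$ is a $C^1$ diffeomorphism from a neighborhood of $[a,b]\times\overline V$ into $U$, and $h_i(\phi(s,w))=s$. We call these neighborhoods *boxes for $h_i$*.

**Lemma 3.1.** *Fix a box for $h_i$, let $t\ne i$, and put $\zeta=h_t\circ\phi$.*

(i) *For every $s\in(a,b)$, the preimage of a null set under $\zeta(s,\cdot)$ is null in $V$.*

(ii) *For every bounded Borel function $\psi$, the mapping $s\mapsto\psi(\zeta(s,\cdot))$ is continuous into $L^1(V)$.*

*The mapping $s\mapsto u(\phi(s,\cdot))$ is also continuous into $L^1(V;\mathbb R^n)$.*

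**Proof.** The vectors $\partial\phi/\partial w_r$ span the orthogonal complement of $\nabla h_i$. Hence (H3) gives $\nabla_w\zeta\ne0$ on $[a,b]\times\overline V$. Cover this set by finitely many rectangles, on each of which some $|\partial\zeta/\partial w_r|$ is bounded away from zero. A change of the variable $w_r$ in each rectangle yields

$$\int_V|\psi(\zeta(s,w))|\,dw\le C\int_E|\psi|\,dm. \tag{3.3}$$

Here $E$ is a compact interval containing the range of $\zeta$, and $C$ is independent of $s$ and $\psi$. This proves (i).

Assertion (ii) is clear for continuous $\psi$. The general case follows from (3.3) by approximation in $L^1(E)$. The assertion about $u$ follows from (ii), the continuity of $\nabla h_t$, and dominated convergence in $t$. □

**Lemma 3.2.** *Let $J\subset I\setminus\{i\}$ be finite, let $A_j\subset\mathbb R$ be Borel, and let $W\subset U$ and $O\subset\mathbb R^n$ be open. Put*
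$$M=W\cap u^{-1}(O)\cap\bigcap_{j\in J}h_j^{-1}(A_j).$$

(i) *If $D\subset\mathbb R$ and $m(M\cap h_i^{-1}(\overline D))>0$, then $\mathcal H^{n-1}(M\cap h_i^{-1}(s))>0$ for some $s\in D$.*

(ii) *If $A\subset\mathbb R$ is Borel and $m(M\cap h_i^{-1}(A^*))>0$, then $m(M\cap h_i^{-1}(A))>0$.*

**Proof.** We claim that
$$\Sigma=\{s\mid\mathcal H^{n-1}(M\cap h_i^{-1}(s))>0\}$$
is open. Given $s_0\in\Sigma$, choose a box for $h_i$ inside $W$ that meets $M\cap h_i^{-1}(s_0)$ in positive $\mathcal H^{n-1}$-measure. Let $\chi\ge0$ be a bounded Lipschitz function that is positive exactly on $O$. By Lemma 3.1, the function
$$s\mapsto\int_V\chi\big(u(\phi(s,w))\big)\prod_{j\in J}\mathbf 1_{A_j}\big(h_j(\phi(s,w))\big)\,dw$$
is continuous. It is positive at $s_0$, and every point where it is positive belongs to $\Sigma$. This proves the claim.

In (i), the coarea formula shows that $\Sigma$ meets $\overline D$, so it meets $D$. In (ii), it shows that $\Sigma$ meets $A^*$, so $m(\Sigma\cap A)>0$. A second application of the coarea formula finishes the proof. □

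**Lemma 3.3.** *Let $l\in I$, let $J\subset I\setminus\{l\}$ be finite, let $A_j\subset\mathbb R$ be Borel, let $D\subset\mathbb R$, and let $O\subset\mathbb R^n$ be open. Almost every point of*
$$Y=\{x\in U\mid u(x)\in O,\ h_l(x)\in\overline D,\ h_j(x)\in A_j^*\text{ for }j\in J\}$$
*is a limit of points $z$ such that*

$$u(z)\in O,\qquad h_l(z)\in D,\qquad h_j(z)\in A_j\quad(j\in J), \tag{3.4}$$

*and $G-\mu_lg_l$ is Fréchet differentiable at $z$, with gradient*

$$u(z)+\sum_{i\in I\setminus\{l\}}\mu_if_i(h_i(z))\nabla h_i(z). \tag{3.5}$$

**Proof.** It suffices to find such a point $z$ in every rational ball $W\subset U$ with $m(W\cap Y)>0$, since the other rational balls cover only a null subset of $Y$.

Apply Lemma 3.2(ii) successively to the indices $j\in J$. Each application replaces $A_j^*$ by $A_j$ in the definition of $W\cap Y$ and keeps the measure positive. Lemma 3.2(i) then gives $s\in D$ such that (3.4) holds on a subset of $W\cap h_l^{-1}(s)$ of positive $\mathcal H^{n-1}$-measure.

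For each $t\ne l$, Lemma 3.1(i) shows that $F_t'(h_t(z))=f_t(h_t(z))$ at $\mathcal H^{n-1}$-almost every point $z$ of this level set. By Fubini's theorem, at almost every such $z$ the equality holds for $\mu$-almost all $t\ne l$. Dominated convergence gives differentiability at these points, together with (3.5). □

We apply Lemma 3.3 to a fixed countable collection of sets. For $i\in I$ and an open interval $\Delta$ with rational endpoints, put
$$A_i(\Delta)=\{s\mid F_i'(s)=f_i(s)\in\Delta\},\qquad D_i(\Delta)=\{s\mid\hat\partial F_i(s)\cap\Delta\ne\emptyset\}.$$
The definitions give

$$\{f_i^-(s),f_i^+(s)\}\cap\Delta\ne\emptyset\ \Rightarrow\ s\in A_i(\Delta)^*,\qquad \partial F_i(s)\cap\Delta\ne\emptyset\ \Rightarrow\ s\in\overline{D_i(\Delta)}. \tag{3.6}$$

For rational $q,q'$, let $P_i(q,q')$ consist of the points that are limits from the left of points where $F_i'<q$, and limits from the right of points where $F_i'>q'$. It differs from $\overline{\{F_i'<q\}}\cap\overline{\{F_i'>q'\}}$ by a countable set. Thus it is Borel, and its essential closure contains almost every $s$ with $f_i^-(s)<q$ and $f_i^+(s)>q'$.

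Call $x\in U$ *typical* if the following three conditions hold.

- Every $F_i$, $i\in I$, is differentiable at $h_i(x)$. In particular, $\partial F_i(h_i(x))=L_i(x)$.
- One has $h_i(x)\in P_i(q,q')^*$ whenever $\min L_i(x)<q$ and $\max L_i(x)>q'$.
- The point $x$ is not exceptional in Lemma 3.3 for any choice in which $O$ is a rational ball, $D$ is some $D_l(\Delta)$, and each $A_j$ is some $A_j(\Delta)$ or $P_j(q,q')$.

Preimages of null sets under the $h_i$ are null, so almost every point is typical.

**Proof of Theorem 3.1.** If $I$ is empty, Fubini's theorem and dominated convergence give $\nabla G=u$ almost everywhere, which proves (3.1).

Otherwise, let $x$ be typical and let
$$p=u(x)+\sum_{i\in I}\mu_ia_i\nabla h_i(x),$$
where $a_i\in L_i(x)$ is an endpoint for every $i\ne l$. Given $\varepsilon>0$, choose a finite $J\subset I\setminus\{l\}$ such that
$$\sup|f|\sum_{i\in I\setminus(J\cup\{l\})}\mu_i\kappa(i)<\varepsilon.$$
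By (3.6) and Lemma 3.3, there are points $z_\nu\to x$ at which $G-\mu_lg_l$ has gradient (3.5), and numbers $b_\nu\in\hat\partial F_l(h_l(z_\nu))$, such that
$$u(z_\nu)\to u(x),\qquad b_\nu\to a_l,\qquad f_j(h_j(z_\nu))\to a_j\quad(j\in J).$$
Adding $\mu_lb_\nu\nabla h_l(z_\nu)$ to that gradient gives an element of $\hat\partial G(z_\nu)$. Every cluster point of these elements is within $2\varepsilon$ of $p$. Since $\partial G(x)$ is closed, it contains $p$. This is the first inclusion in (3.1), and the second follows by taking closed convex hulls.

If $\mu$ is discrete, then $u=0$, and Theorems 2.1–2.3 give $\partial_CG(x)\subset Z(x)$. At typical points $\partial g_i(x)=L_i(x)\nabla h_i(x)$, so (3.2) follows. □

We next show that the limiting subdifferential contains more than $Z_1(x)$.

**Theorem 3.2.** *Assume (H1)–(H3), with $T=\{1,\dots,k\}$ and counting measure. For almost every $x\in U$ the following assertions hold.*

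(i) *If $\nabla h_1(x),\dots,\nabla h_k(x)$ have rank at least $k-1$, then*

$$\partial G(x)=\sum_{i=1}^k\partial g_i(x)=\sum_{i=1}^k\big[f_i^-(h_i(x)),f_i^+(h_i(x))\big]\nabla h_i(x). \tag{3.7}$$

(ii) *If $k\ge n$ and any $n$ of these gradients are linearly independent, then $\partial G(x)$ contains the boundary of $Z(x)$.*

**Proof.** Fix a typical $x$, and write $v_i=\nabla h_i(x)$ and $L_i=L_i(x)=[\alpha_i,\beta_i]$. A *representation* of $p$ is a vector $a$ with $p=\sum a_iv_i$. We show that $p\in\partial G(x)$ whenever there are $J\subset T$ and $l\in T\setminus J$ with these properties:

- **(R1)** The vectors $v_i$, $i\in J\cup\{l\}$, form a basis of the span of all the $v_i$.
- **(R2)** Every representation $c$ of $p$ with $c_i\in L_i$ for $i\notin J$ also has $c_j\in L_j$ for $j\in J$.
- **(R3)** Some representation $a\in\prod L_i$ of $p$ has $a_i\in\{\alpha_i,\beta_i\}$ for all $i\notin J\cup\{l\}$.

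*Step 1. A stable form of (R2).* Adjoin to $J$ new indices $j$, with $h_j$ linear, $F_j=0$, $L_j=\{0\}$ and $a_j=0$, so that the vectors in (R1) become a basis of $\mathbb R^n$. The new coefficients vanish in every representation of $p$, so (R2) still holds. Lemma 3.3 will be applied only to the original indices.

Fix $\eta>0$. There is $\varepsilon\in(0,\eta)$ such that the conditions
$$\|y-x\|\le\varepsilon,\qquad\Big\|\sum c_i\nabla h_i(y)-p\Big\|\le\varepsilon,\qquad\operatorname{dist}(c_i,L_i)\le\varepsilon\quad(i\notin J)$$
imply

$$\operatorname{dist}(c_j,L_j)<\eta\quad(j\in J). \tag{3.8}$$

Indeed, along a sequence of counterexamples with $\varepsilon\to0$, the coefficients would be bounded, because the $v_j$, $j\in J$, are independent. A cluster point would contradict (R2).

Choose an open ball $B\subset U$ around $x$, of radius less than $\varepsilon$, on which $(h_i)_{i\in J\cup\{l\}}$ is a coordinate system and

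$$\partial F_i(h_i(y))\subset L_i+[-\varepsilon/2,\varepsilon/2]\quad\text{for all }i\text{ and all }y\in B. \tag{3.9}$$

*Step 2. A minimum along a curve.* For each original index $j\in J$, choose rationals $q_j\in(\alpha_j,\alpha_j+\eta)$ and $q_j'\in(\beta_j-\eta,\beta_j)$. By (R3), (3.6) and Lemma 3.3, there is $z\in B$ with $h_j(z)\in P_j(q_j,q_j')$ for these indices, and there are $b_i\in\hat\partial F_i(h_i(z))$ for $i\notin J$. We can take $z$ so close to $x$, and the $b_i$ so close to the $a_i$, that
$$p'=\sum_{i\notin J}b_i\nabla h_i(z)+\sum_{j\in J}a_j\nabla h_j(z)$$
satisfies $\|p'-p\|\le\varepsilon$. Define
$$\Psi(y)=G(y)-\langle p',y\rangle+\frac\varepsilon2|h_l(y)-h_l(z)|+2\eta\sum_{j\in J}|h_j(y)-h_j(z)|.$$

The curve $\Gamma=\{y\in B\mid h_j(y)=h_j(z),\ j\in J\}$ is parametrized by $h_l$. On $\Gamma$, for $j\in J$, the function $g_j$ is constant and $\langle\nabla h_j(z),y-z\rangle=o(\|y-z\|)$. Consequently,
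$$G(y)-G(z)-\langle p',y-z\rangle\ge-o(\|y-z\|)\quad(y\in\Gamma).$$
Thus $z$ is a strict local minimizer of $\Psi$ on $\Gamma$. For small $\rho>0$, we have $\Psi>\Psi(z)$ at the two points of $\Gamma$ where $h_l=h_l(z)\pm\rho$.

For $j\in J$, we can choose $s_j^-<h_j(z)<s_j^+$, arbitrarily close to $h_j(z)$, such that

$$F_j'(s_j^-)<\alpha_j+\eta,\qquad F_j'(s_j^+)>\beta_j-\eta. \tag{3.10}$$

For the original indices this follows from the definition of $P_j$, and for the new ones it is trivial. Choose these numbers so close to $h_j(z)$ that
$$K=\{y\in B\mid |h_l(y)-h_l(z)|\le\rho,\ s_j^-\le h_j(y)\le s_j^+\text{ for }j\in J\}$$
is a compact coordinate rectangle and $\Psi>\Psi(z)$ on both faces $h_l=h_l(z)\pm\rho$.

*Step 3. An unconstrained minimum.* Let $y$ minimize $\Psi$ on $K$. It lies on neither of those two faces. Call $j\in J$ active if $h_j(y)\in\{s_j^-,s_j^+\}$. The terms of $\Psi$ with active indices are Fréchet differentiable at $y$, and $N(y;K)$ is generated by the outward normals of the active faces.

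Theorem 2.1 therefore gives $p'=\sum c_i\nabla h_i(y)$, where $\operatorname{dist}(c_i,L_i)\le\varepsilon$ for $i\notin J$ by (3.9). If $h_j(y)=s_j^+$, then
$$c_j\ge F_j'(s_j^+)+2\eta>\beta_j+\eta.$$
If $h_j(y)=s_j^-$, then similarly $c_j<\alpha_j-\eta$. Both cases contradict (3.8).

Hence $y$ is interior to $K$, and $0\in\partial\Psi(y)$. The sum rule gives $\operatorname{dist}(p,\partial G(y))\le C\eta$, with $C$ independent of $\eta$. Also $\|y-x\|<\eta$. Letting $\eta\to0$, we obtain $p\in\partial G(x)$.

*Step 4. Proof of (i).* By (3.2), it is enough to verify (R1)–(R3) for every $p\in Z(x)$. If the rank is $k$, take any $l$ and $J=T\setminus\{l\}$.

If the rank is $k-1$, the representations of $p$ form a line $a^0+\tau r$, where $a^0\in\prod L_i$ and $\sum r_iv_i=0$. By (H3), the set $R=\{i\mid r_i\ne0\}$ has at least three elements. For $i\in R$, the condition $a_i^0+\tau r_i\in L_i$ defines an interval $[\tau_i^-,\tau_i^+]$.

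Choose $i_0\in R$ maximizing $\tau_i^-$, and choose $l$ minimizing $\tau_i^+$ over $R\setminus\{i_0\}$. The intersection of these two intervals equals the intersection of all the intervals. Thus (R1) and (R2) hold with $J=T\setminus\{i_0,l\}$, and (R3) holds with $a=a^0+\tau_{i_0}^-r$.

*Step 5. Proof of (ii).* Let $p$ be a boundary point of $Z(x)$, with a representation $a\in\prod L_i$ and an outer normal $v\ne0$. Consider the cone of vectors $v'$ such that $\langle v_i,v'\rangle\ge0$ whenever $\langle v_i,v\rangle\ge0$, and $\langle v_i,v'\rangle\le0$ whenever $\langle v_i,v\rangle\le0$. It is a nonzero pointed polyhedral cone of outer normals at $p$. Replace $v$ by a generator of one of its extreme rays.

Then $J=\{j\mid\langle v_j,v\rangle=0\}$ has exactly $n-1$ elements. In a representation $c$ as in (R2), each $c_i$ with $i\notin J$ must be the endpoint of $L_i$ maximizing $c_i\langle v_i,v\rangle$. The other coefficients are then uniquely determined, so $c=a$. Hence (R1)–(R3) hold with any $l\notin J$. □

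**Remark 3.1.** We do not know whether (3.7) holds almost everywhere without the rank assumption. The proof requires (R2), which can fail when the gradients satisfy two or more independent linear relations.

Theorem 2.2 is valid at every point. The next example shows that, already for three terms, the exceptional sets in Theorems 3.1 and 3.2 can have full Hausdorff dimension.

**Example 3.1.** Put $N_j=10^{j^2}$ for $j\ge1$, and $d(s)=\operatorname{dist}(s,\mathbb Z)$. For $c\in\{1/3,1/2\}$, consider the open set
$$E_c=\bigcup_{r\ge1}\Big\{s\ \Big|\ d(N_js)<\tfrac1{20}\text{ for }j<r,\quad d(N_rs-c)<\tfrac1{20}\Big\}.$$
On $(-1,2)^2$, define
$$G(x,y)=\int_0^x\mathbf 1_{E_{1/3}}+\int_0^y\mathbf 1_{E_{1/3}}+\int_0^{x+y}\mathbf 1_{E_{1/2}}.$$

Suppose that $x,y\in E_{1/3}$, and let $r$ be the smaller of their indices in the union. Then $d(N_j(x+y))<1/10$ for $j<r$, while $N_r(x+y)$ is within $1/10$ of $1/3$ or $2/3$ modulo one. Since $1/10+1/20<1/6$, it follows that $x+y\notin E_{1/2}$. The three integrands are therefore never simultaneously equal to one. Hence $G_x+G_y\le3$ almost everywhere, and $(2,2)\notin\partial_CG(x,y)$ at every point.

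Let $P$ consist of the numbers in $[0,1]$ having a decimal expansion with zeros in places $j^2+1$ and $j^2+2$ for all $j\ge1$. If $s\in P\cup(P+P)$, then $d(N_js)\le1/50$ for all $j$. Thus $s+c/N_r\in E_c$ for all $r$, and both indicator functions have essential upper limit one at $s$. It follows that $(2,2)\in Z_1(x,y)$ throughout $P\times P$. So (3.1), (3.2) and (3.7) all fail there.

Choose the unrestricted digits independently and uniformly. The resulting probability measure on $P$ gives each decimal interval of length $10^{-r}$ mass at most $10^{-r+2\sqrt r}$. The mass distribution principle, applied to the product measure, shows that $P\times P$ has Hausdorff dimension two.

We now apply the theorems to multidimensional indefinite integrals. Gradient formulae for such integrals with smooth data are classical; see [17].

Let $e_1,\dots,e_k\in\mathbb R^d$, $d\ge2$, be pairwise independent unit vectors. Let $\varrho$ be a bounded Borel function on $\mathbb R^d$ with bounded support. For $y\in\mathbb R^k$, put
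$$\Phi(y)=\int_{\{\xi\,\mid\,\langle e_j,\xi\rangle\le y_j\text{ for all }j\}}\varrho\,dm,$$
$$f_{i,y}(s)=\int_{\{\xi\,\mid\,\langle e_i,\xi\rangle=s,\ \langle e_j,\xi\rangle\le y_j\text{ for }j\ne i\}}\varrho\,d\mathcal H^{d-1}.$$

**Corollary 3.1.** *Let $h=(h_1,\dots,h_k)$ satisfy (H2) and (H3). For almost every $x\in U$, with $y=h(x)$,*
$$\partial_C(\Phi\circ h)(x)=\sum_{i=1}^k\big[f_{i,y}^-(y_i),f_{i,y}^+(y_i)\big]\nabla h_i(x).$$
*This set equals $\partial(\Phi\circ h)(x)$ at almost every point where $Dh(x)$ has rank at least $k-1$.*

**Proof.** The sections defining $f_{i,y}(s)$ and $f_{i,q}(s)$ differ within finitely many slabs of width $O(\|y-q\|)$ in the same hyperplane. Hence $\|f_{i,y}-f_{i,q}\|_\infty\le C\|y-q\|$.

For $q\in\mathbb Q^k$, set $G_q(x)=\sum_i\int_0^{h_i(x)}f_{i,q}$. As a function of $y_i$ alone, $\Phi$ is an indefinite integral of $f_{i,y}$. Thus the local Lipschitz modulus of $\Phi\circ h-G_q$ at $x$ is $O(\|h(x)-q\|)$.

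By the sum rule, the limiting and Clarke subdifferentials of $G_q$ at $x$ converge in Hausdorff distance to those of $\Phi\circ h$ as $q\to h(x)$. The corresponding intervals of essential limits converge as well. Apply Theorems 3.1 and 3.2 to the countably many functions $G_q$ and pass to the limit. □

## 4. The Aumann integral of the limiting subdifferential of a superposition

For Aumann integrals no rank assumption is needed.

**Theorem 4.1.** *Assume (H1)–(H3), and let $\mu$ be discrete. For every measurable $\Omega\subset U$,*

$$\int_\Omega\partial G(x)\,dx=\int_T\Big(\int_\Omega\partial g_t(x)\,dx\Big)\,d\mu(t). \tag{4.1}$$

**Proof.** By Theorem 2.4, the right-hand side is an absolutely convergent series of compact convex sets. Its support function is $v\mapsto\sum_i\mu_i\int_\Omega g_i^0(x;v)\,dx$. By (3.2) and dominated convergence, this equals $\int_\Omega G^0(x;v)\,dx$. Another application of Theorem 2.4 gives (4.1). □

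By [5, Corollary 4.1], the Aumann integral in the one-dimensional Newton–Leibniz formula is a singleton exactly when the function is strictly differentiable almost everywhere. For superpositions we obtain a criterion on the individual terms.

**Corollary 4.1.** *Assume (H1)–(H3), and let $\Omega\subset U$ be measurable. If $\int_\Omega\partial G(x)\,dx$ is a singleton, then every $g_i$, $i\in I$, is strictly differentiable almost everywhere on $\Omega$. The converse holds if $\mu$ is discrete.*

**Proof.** A Lipschitz function is strictly differentiable exactly where its Clarke subdifferential is a singleton [6, Proposition 2.2.4].

If the integral is a singleton, Theorem 2.4 shows that the nonnegative function $G^0(x;v)+G^0(x;-v)$ vanishes almost everywhere on $\Omega$ for each coordinate vector $v$. So $\partial_CG(x)$ is a singleton almost everywhere on $\Omega$. By (3.1), the same is true of each $L_i(x)$. The converse follows from (4.1). □

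The lower estimate (3.1) retains only the single vector $u(x)$ from the atomless part of $\mu$. We now show that this part can indeed cancel completely. From here on, $U$ is the open unit ball of $\mathbb R^n$, $n\ge2$, the parameter space is the unit sphere $S$, and $h_\theta(x)=\langle\theta,x\rangle$. Condition (H3) holds when the parameters are restricted to an open hemisphere.

**Theorem 4.2.** *Let $\mu$ be a finite atomless Borel measure on $S$. There is a Borel function $(s,\theta)\mapsto f_\theta(s)$ with values in $\{-1,1\}$ such that*
$$\partial g_\theta(x)=[-\theta,\theta]\quad\text{for all }\theta\in S,\ x\in U,\qquad\text{and}\qquad G(x)=0\quad\text{for all }x\in U.$$

**Proof.** We use an elementary iteration from convex integration; see [8]. We take its oscillating factors to be polynomials, so that Lyapunov's theorem gives exact cancellation.

*Step 1. A tree of polynomials.* Let $C_N(s)=\cos(N\arccos s)$ be the Chebyshev polynomials. Norms and inner products below are those of $L^2[-1,1]$. By the Riemann–Lebesgue lemma, $C_N\to0$ and $C_N^2=(1+C_{2N})/2\to1/2$ weakly.

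For finite words $\sigma$ in the letters $\pm1$, define $Q_\emptyset=0$ and
$$Q_{(\sigma,\pm1)}=Q_\sigma\pm R_\sigma,\qquad R_\sigma=\tfrac12(1-Q_\sigma^2)\,C_{N(\nu)},$$
where $\nu$ is the length of $\sigma$. Since $|q|+(1-q^2)/2<1$ for $|q|<1$, every $Q_\sigma$ has absolute value less than one on $[-1,1]$. The numbers
$$\delta_\nu=1-\max_{|\sigma|\le\nu}\ \max_{[-1,1]}|Q_\sigma|$$
are therefore positive and nonincreasing.

At stage $\nu$, choose $N(\nu)$ so large that, for all words $\sigma$ of length $\nu$,

$$\Big|\int_\Delta R_\sigma\Big|\le4^{-\nu-1}\delta_\nu\quad\text{for every interval }\Delta\subset[-1,1], \tag{4.2}$$

$$|\langle R_\sigma,Q_{\sigma'}\rangle|\le2^{-\nu}\quad\text{whenever }|\sigma'|\le\nu, \tag{4.3}$$

$$\|R_\sigma\|^2\ge\tfrac19\|1-Q_\sigma^2\|^2. \tag{4.4}$$

The two weak limits above make this possible. Uniformity in (4.2) follows because the primitives have a common Lipschitz constant.

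*Step 2. Limits along branches.* Fix an infinite word $\omega$, and let $Q_\nu$ be the polynomial of its initial segment of length $\nu$. For $\nu'>\nu$, (4.3) gives
$$0\le\|Q_{\nu'}-Q_\nu\|^2\le\|Q_{\nu'}\|^2-\|Q_\nu\|^2+2^{2-\nu}.$$
This shows first that the bounded sequence $\|Q_\nu\|^2$ converges, and then that $(Q_\nu)$ is Cauchy. Let $Q_\omega$ be its limit. The increments tend to zero, so (4.4) gives $|Q_\omega|=1$ almost everywhere.

If $\Delta\subset[-1,1]$ is an interval of length $2^{-\nu}$, then (4.2) gives
$$\Big|\int_\Delta Q_\omega\Big|\le(1-\delta_\nu)2^{-\nu}+\tfrac13\,4^{-\nu}\delta_\nu<m(\Delta).$$
Thus $Q_\omega$ takes both values $\pm1$ on sets of positive measure in every subinterval. By Theorem 2.2, its indefinite integral has limiting subdifferential $[-1,1]$ throughout $(-1,1)$.

*Step 3. Assigning branches to directions.* Put $S_\emptyset=S$. By Theorem 2.5, we can divide each $S_\sigma$ into Borel sets $S_{(\sigma,1)}$ and $S_{(\sigma,-1)}$ over which every polynomial in $\theta$ of degree at most $1+\deg R_\sigma$ has equal integrals. Each $\theta$ then determines a branch $\omega(\theta)$. Define
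$$G_\nu(x)=\sum_{|\sigma|=\nu}\int_{S_\sigma}\int_0^{\langle\theta,x\rangle}Q_\sigma(s)\,ds\,d\mu(\theta).$$
For fixed $x$, the function $\theta\mapsto\int_0^{\langle\theta,x\rangle}R_\sigma$ is a polynomial of degree at most $1+\deg R_\sigma$. Hence $G_{\nu+1}=G_\nu$, and so $G_\nu=0$ for all $\nu$.

On $[-1,1]\times S$, the function $F(s,\theta)=\int_0^sQ_{\omega(\theta)}$ is the pointwise limit of the uniformly bounded Borel primitives occurring in $G_\nu$. Dominated convergence yields
$$\int_SF(\langle\theta,x\rangle,\theta)\,d\mu(\theta)=0\quad(x\in U).$$

Finally, put $f_\theta(s)=1$ if $|s|<1$ and $\limsup_{j\to\infty}j\,[F(s+1/j,\theta)-F(s,\theta)]>0$, and put $f_\theta(s)=-1$ otherwise. This function is Borel, and for every $\theta$ it agrees with $Q_{\omega(\theta)}$ almost everywhere on $(-1,1)$. Thus $G=0$ on $U$. Step 2 and Theorem 2.1(ii) give $\partial g_\theta(x)=[-\theta,\theta]$. □

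For linear upper limits, we can now characterize the measures for which the rules are exact.

**Corollary 4.2.** *For a finite Borel measure $\mu$ on $S$, the following assertions are equivalent.*

(i) *The measure $\mu$ is discrete, and no two of its atoms are antipodal.*

(ii) *For every bounded Borel $f$, the inclusion (1.2) is an equality at almost every $x\in U$.*

(iii) *For every bounded Borel $f$, formula (4.1) holds with $\Omega=U$.*

**Proof.** Under (i), take $T$ to be the set of atoms. Then (H1)–(H3) hold, and Theorems 3.1 and 4.1 give (ii) and (iii).

Suppose that (i) fails. If $\mu$ has a nonzero atomless part, apply Theorem 4.2 to that part and redefine $f_\theta=0$ at the atoms.

Otherwise $\mu$ has atoms $\theta_0$ and $-\theta_0$. Let $F$ be one of the primitives from Step 2 above, extended to a Lipschitz function on $\mathbb R$. Set
$$F_{\theta_0}(s)=\frac{F(s)}{\mu(\{\theta_0\})},\qquad F_{-\theta_0}(s)=-\frac{F(-s)}{\mu(\{-\theta_0\})},$$
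and let all the other terms vanish.

In both cases $G=0$ on $U$, while $\partial g_\theta(x)=c(\theta)[-\theta,\theta]$ for a bounded Borel function $c\ge0$ that is positive on a set of positive measure. For some coordinate vector $v$, we have $\int_Sc(\theta)|\langle\theta,v\rangle|\,d\mu>0$. The selection $c(\theta)\operatorname{sign}(\langle\theta,v\rangle)\,\theta$ therefore has nonzero integral. The right-hand sides of (1.2) and (4.1) contain nonzero vectors, whereas their left-hand sides equal $\{0\}$. So both (ii) and (iii) fail. □

## References

[1] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[2] J.M. Borwein, S.P. Fitzpatrick, Characterization of Clarke subgradients among one-dimensional multifunctions, in: Proc. Optimization Miniconference II, University of New South Wales, Sydney, 1995.

[3] J.M. Borwein, W.B. Moors, Essentially smooth Lipschitz functions, J. Funct. Anal. 149 (1997) 305–351.

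[4] M.D. Buhmann, A. Pinkus, Identifying linear combinations of ridge functions, Adv. in Appl. Math. 22 (1999) 103–118.

[5] N.H. Chieu, Limiting subdifferentials of indefinite integrals, J. Math. Anal. Appl. 341 (2008) 247–258.

[6] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] R. Correa, A. Hantoute, P. Pérez-Aros, Subdifferential calculus rules for possibly nonconvex integral functions, SIAM J. Control Optim. 58 (2020) 462–484.

[8] C. De Lellis, L. Székelyhidi Jr., The $h$-principle and the equations of fluid dynamics, Bull. Amer. Math. Soc. 49 (2012) 347–375.

[9] J. Guan, A.M.-C. So, On subdifferential chain rule of matrix factorization and beyond, arXiv:2410.05022.

[10] A. Járai, Regularity Properties of Functional Equations in Several Variables, Springer, New York, 2005.

[11] S.V. Konyagin, A.A. Kuleshov, On the continuity of finite sums of ridge functions, Math. Notes 98 (2015) 336–338.

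[12] W. Lee, S. Park, A. Aiken, On the correctness of automatic differentiation for neural networks with machine-representable parameters, arXiv:2301.13370.

[13] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation, I: Basic Theory, Springer, Berlin, 2006.

[14] B.S. Mordukhovich, N. Sagara, Subdifferentials of nonconvex integral functionals in Banach spaces with applications to stochastic dynamic programming, J. Convex Anal. 25 (2018) 643–673.

[15] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[16] W. Rudin, Functional Analysis, second ed., McGraw–Hill, New York, 1991.

[17] S. Uryasev, Derivatives of probability functions and some applications, Ann. Oper. Res. 56 (1995) 287–311.
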